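# An Optimal Fixed Sampling Pattern for Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhojanapalli and Sanghavi showed that a third moment tensor of side $n$ can be approximated in spectral norm from $O(n^{3/2}\log^3 n/\epsilon^2)$ entries, drawn at random using only the row norms of the data. We show that the logarithms, one power of $1/\epsilon$ and the randomness can be removed together. We give:

*(a) a deterministic sparsifier:* one set of entries, computed from the row norms, works for every data set with those norms. It has $O(n^{3/2}/\epsilon)$ entries, with an absolute constant, for fixed $\epsilon$ and large $n$. For each fixed $\eta>0$ it has $O(n^{3/2}/\epsilon^{1+\eta})$ entries whenever $\epsilon\ge n^{-c\eta}$. Both constructions take polynomial time.

*(b) a matching lower bound:* any sparse approximation needs $n^{3/2}/(4\epsilon)$ entries in the worst case.

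The main step is an explicit 3-uniform hypergraph with $\Theta(Kn^{3/2})$ edges whose Friedman–Wigderson second eigenvalue is bounded independently of $K$. The standard spectral certificate cannot prove a bound below order $\sqrt K$.

## 1 Introduction

Given samples $X_1,\dots,X_M\in\mathbb R^n$, many learning algorithms start from the tensor $\mathcal T_X=\sum_l X_l\otimes X_l\otimes X_l$. Forming all $n^3$ entries is expensive. Bhojanapalli and Sanghavi [BS15] observed that the norms of the rows $X^i$ of the data matrix are enough to decide which entries to compute. They draw $O(n^{3/2}\log^3 n/\epsilon^2)$ entries at random. For each fixed $X$, with high probability, the spectral error is at most
$$\epsilon\sqrt n\sum_i\|X^i\|^3. \tag{1}$$

Their sampler never looks at an entry of the tensor. This raises a question that does not arise for samplers based on entry magnitudes: can the entries be fixed in advance, and how many are then needed?

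For matrices the answer is given by Ramanujan graphs [BDM+23]. For tensors one needs a sparse hypergraph that is close to the complete one in tensor spectral norm. A random hypergraph has this property, but the norm is NP-hard to compute in general, so one cannot simply generate candidates and test them. The usual computable upper bound on the norm succeeds only with $\Omega(n^{3/2}/\epsilon^2)$ entries.

**Our contributions:** We determine the number of entries needed, and reach it without randomness.

- *Deterministic sparsification from samples:* From the row norms we compute a pattern with $O(n^{3/2}/\epsilon)$ entries when $\epsilon$ is fixed, and $O(n^{3/2}/\epsilon^{1+\eta})$ entries when $\epsilon$ is polynomially small. Its error is at most (1), simultaneously for all data with those row norms. A short argument shows that $\Omega(n^{3/2}/\epsilon)$ entries are necessary.

- *Explicit hypergraphs with optimal second eigenvalue:* For every large constant $K$ we construct, in polynomial time, a tripartite hypergraph with $\Theta(Kn^{3/2})$ edges, first eigenvalue $\Theta(K)$ and second eigenvalue $O(1)$. For $K$ up to $n^{c\eta}$ the second eigenvalue is $O(K^\eta)$. This construction is the main new ingredient.

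Section 2 reviews earlier work. Section 3 gives the sparsifier and the lower bound, and Section 4 constructs the hypergraph. The theorems are proved in the appendices.

## 2 Background

**Tensor Sparsification:** Nguyen, Drineas and Tran [NDT10] sample according to squared entries and obtain error $\epsilon\|\mathcal T\|_F$ from $\tilde O(n^{3/2}/\epsilon^2)$ of them. Xia and Yuan [XY17] improved this to $\tilde O(n^{3/2}/\epsilon+n/\epsilon^2)$. Lucca and Pesenti [LP26] and Zhou and Zhu [ZZ26] showed that a Bernoulli tensor of density at most $n^{-1-\delta}$ is within $O_\delta(1)$ of its mean. All these results are randomized. Combined with Appendix B, the last two imply that a pattern with $O(n^{3/2}/\epsilon)$ entries *exists* in the range we consider. Our contribution is to construct one. Our lower bound is a quantitative form of the argument for [ZZ26, (2.20)].

**Universal Sparsifiers:** Bhattacharjee et al. [BDM+23] proved that an expander sparsifies every positive semidefinite matrix with bounded entries, and that $\Theta(n/\epsilon^2)$ entries are necessary and sufficient. Lemma B.1 is a third-order version of their reduction. Expander-based patterns have also been used for deterministic tensor completion [HLRZ23], where spectral approximation of the all-ones tensor is not required.

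**Second Eigenvalue of Hypergraphs:** Friedman and Wigderson [FW95] defined the second eigenvalue as the spectral norm of the adjacency tensor minus its mean. They found it to be much smaller for random hypergraphs than for Cayley hypergraphs, and raised the problem of explicit constructions. Polynomial progressions give explicit examples with $n^2$ edges and a power saving [BC17]. Near $n^{3/2}$ edges, the standard tool is the spectral certificate used to refute random formulas [CGL07, AOW15, BM16], whose limit we explain in Section 4.1. We know of no earlier deterministic construction with $o(n^{3/2}/\epsilon^2)$ entries in our range.

**Derandomization:** We borrow three ideas. Enforcing local sparsity while searching a small sample space comes from [BL06, MOP20]. Using sum-product or incidence bounds to go beyond spectral arguments comes from work on extractors [BIW06, Bou05]. Turning short cycles in a graph on pairs of vertices into small dense subhypergraphs comes from work on even covers [GKM22].

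**Notation:** $X_l$ is a column of $X$ and $X^i$ is a row. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_3$ is the $\ell_3$ norm. We write $\mathcal T(f,g,h)=\sum\mathcal T_{ijk}f_ig_jh_k$, and $\|\mathcal T\|$ is its maximum over unit vectors. $\mathcal J$ is the all-ones tensor, $\circ$ is the entrywise product, and $\mathrm{nnz}$ counts nonzero entries. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 3 Deterministic Tensor Sparsification from Samples

The algorithm uses a 0/1 tensor $\mathcal H$ of side $2n$ and a number $\rho$ such that $\mathcal H/\rho$ is close to $\mathcal J$. They are built in Section 4 and do not depend on the data.

**Algorithm:** {*Input:* data $X$ and a nonzero vector $a$ with $a_i\ge\|X^i\|_3$; *Output:* a sparse tensor $\mathcal W\circ\mathcal T_X$.}

- Choose disjoint sets $I_1,\dots,I_n\subseteq[2n]$ with $|I_i|=1+\lfloor na_i^2/\|a\|^2\rfloor$.
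- Let $\mathcal W^0_{ijk}$ be the average of $\mathcal H/\rho$ over $I_i\times I_j\times I_k$. Let $\mathcal W$ be the average of $\mathcal W^0$ over the six orderings of its indices.
- Compute $\mathcal W_{ijk}\sum_lX_{il}X_{jl}X_{kl}$ wherever $\mathcal W_{ijk}\ne0$.

**Theorem 3.1.** *Let $0<\epsilon\le1/2$. In each of the two cases below, $\mathcal H$ and $\rho$ can be constructed deterministically so that, for every $a$ and every $X$ with $\|X^i\|_3\le a_i$ for all $i$,*
$$\|\mathcal W\circ\mathcal T_X-\mathcal T_X\|\le\epsilon\|a\|^3. \tag{2}$$

*(a) If $0<\eta\le1$ and $n\ge(\eta\epsilon)^{-C/\eta}$, then $\mathrm{nnz}(\mathcal W)\le Cn^{3/2}/(\eta\,\epsilon^{1+\eta})$ and the construction takes time $n^{O(1/\eta)}$.*

*(b) If $n\ge\exp(\epsilon^{-C})$, then $\mathrm{nnz}(\mathcal W)\le Cn^{3/2}/\epsilon$ and the construction takes time $n^{\mathrm{poly}(1/\epsilon)}$.*

**Remarks:**

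**1.** With $a_i=\|X^i\|_3$, Hölder's inequality gives $\|a\|^3\le\|X\|_F^3\le\sqrt n\sum_i\|X^i\|^3$. So (2) implies the guarantee (1). For $M$ samples with entries $\pm1$, it is smaller by a factor $\sqrt M$.

**2.** The weights depend on the data only through $a$. The guarantee therefore holds even for data chosen with knowledge of the pattern, and for all subsets of the samples at once.

**3.** Let $\mathcal T=\sum_{l\le k}\sigma_lU_l^{\otimes3}$ be an orthogonal tensor with known row norms $\|U^i\|$, as in [BS15, Section 4]. Taking $a_i=\sigma_{\max}^{1/3}\|U^i\|$ gives spectral error $\epsilon\,\sigma_{\max}k^{3/2}$ from a fixed set of entries.

**4.** The next bound shows that part (b) is optimal up to an absolute constant, and part (a) up to a factor $O(\epsilon^{-\eta}/\eta)$. It applies to every sparse tensor, however it is obtained.

**Theorem 3.2.** *Let $X$ be the single sample $u=\mathbf 1/\sqrt n$, for which (1) and (2) both equal $\epsilon$. If $n^{-3/2}\le\epsilon\le1/2$ and $\|\mathcal S-\mathcal T_X\|\le\epsilon$, then $\mathrm{nnz}(\mathcal S)\ge n^{3/2}/(4\epsilon)$.*

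**Computation complexity:** Once $\mathcal H$ is built, each data set costs $O(\mathrm{nnz}(X)+M\cdot\mathrm{nnz}(\mathcal H))$ operations. This takes two passes, or one if $a$ is known. The time to build $\mathcal H$ has a large exponent, and we make no claim that it is practical. We do not know whether the factor $\epsilon^{-\eta}$ can be removed in polynomial time when $\epsilon$ is polynomially small.

## 4 An Explicit Sampling Pattern

We now construct $\mathcal H$ with a given side $n_0$. There are two parameters. The first is an integer $q\ge C_0$ such that $q-1$ is a prime congruent to $1$ modulo $4$. The second is an integer $\ell\ge6$. Here $C_0$ is a large absolute constant, and we assume
$$n_0\ge(q\ell)^{C_0\ell}. \tag{3}$$

In this section and Appendix C, $n$ is the least number at least $404n_0$ of the form $r(r^2-1)/2$, with $r\equiv1\pmod4$ prime. The prime number theorem for progressions gives $n\asymp n_0$. We start with three vertex sets $V_1,V_2,V_3$ of size $n$, called *sides*. Edges will come in blocks of $q$ that share their vertex in $V_2$.

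**Nodes:** Let $G$ be the $q$-regular bipartite expander of Lemma A.1. Number the neighbours of each left vertex by the $q$ points of the projective line over $\mathbb F_{q-1}$, which we identify with $[q]$. A left vertex $v$ and an element $\sigma\in PGL_2(\mathbb F_{q-1})$ define an injective map $\phi:[q]\to[n]$, which sends $i$ to the neighbour of $v$ numbered $\sigma(i)$. Let $N$ be the number of pairs $(v,\sigma)$, so that $n\le N\le nq^3$.

Each side has $N$ *nodes*, and each node has a *support*.

- On sides 1 and 3 the nodes are the maps $\phi$, one for each pair $(v,\sigma)$. The support is the image of $\phi$.
- On side 2 there are $N/n$ nodes with support $\{y\}$ for each $y\in V_2$.

Each vertex lies in the supports of at most $q^4$ nodes. Hence each support intersects the supports of at most $q^5$ nodes.

A *triple* $b=(b_1,b_2,b_3)$ consists of one node from each side. Write $S_t(b)$ for the support of $b_t$, and $S_2(b)=\{y_b\}$. Two distinct triples $b,b'$ *meet on side $t$* if $S_t(b)\cap S_t(b')\neq\emptyset$.

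**Sampling:** Choose primes $p$ and $p'$ with
$$100\sqrt N\le p\le200\sqrt N,\qquad \frac{N^2\sqrt q}{n^{3/2}}\le p'\le\frac{2N^2\sqrt q}{n^{3/2}}.$$
Then $p'\ge p$. Put $p_{12}=p_{23}=p$, $p_{13}=p'$ and $p_{ts}=p_{st}$. Define
$$\mu=\frac{N^3}{p^2p'}\asymp\frac{n^{3/2}}{\sqrt q},\qquad L=\Big\lfloor\frac{\mu}{4n}\Big\rfloor\asymp\sqrt{\frac nq},\qquad \rho=\frac{qL}{n^2}. \tag{4}$$

For each ordered pair $(s,t)$ of distinct sides, give every node $u$ of side $s$ a *label* $\lambda_{st}(u)\in\mathbb F_{p_{st}}^2$. To do so, evaluate a polynomial of degree less than $4\ell$ over the field with $p_{st}^2$ elements at $N$ fixed distinct points. A *seed* is a choice of the six polynomials. There are $n^{O(\ell)}$ seeds. For a random seed the six label maps are independent, and each is $4\ell$-wise independent and uniform.

A node $u$ of side $s$ and a node $v$ of side $t$ are *adjacent* if $\lambda_{st}(u)=(\alpha,\beta)$ and $\lambda_{ts}(v)=(\alpha',\beta')$ satisfy $\beta+\beta'=\alpha\alpha'$. A *triangle* is a triple of pairwise adjacent nodes. The expected number of triangles is $\mu$.

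**Pruning:** We exclude two kinds of small configurations.

- A *knot* is a nonempty set of at most $4\ell$ triples such that any two meet on at most one side, and each meets some other member on each of the three sides.
- A *fan* consists of three distinct nodes $u_1,u_2,u_3$ on one side and 24 distinct nodes $v_{ij}$ ($i\le3$, $j\le8$) on another. Each $v_{ij}$ is adjacent to $u_i$, and for each $j$ the supports of $v_{1j},v_{2j},v_{3j}$ have a common vertex.

A triangle is *good* if all of the following hold:

1. None of its six labels is given to another node by the same label map.
2. It meets no other triangle on two or more sides.
3. It belongs to no knot made of triangles.
4. It meets at most $100\mu/n$ other triangles on side 2.

**Algorithm 1:** {*Input:* $n_0,q,\ell$; *Output:* $\mathcal H,\rho$.}

- Find by enumeration a seed with no fan and at least $\mu/2$ good triangles.
- Let $Y$ be the set of $y\in V_2$ that equal $y_b$ for at least $L$ good triangles $b$. Keep exactly $L$ of these for each $y\in Y$, and call them *blocks*.
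- Let $\mathcal H$ be the tensor on $V_1\times Y\times V_3$ with a one at $(b_1(i),y_b,b_3(i))$ for each block $b$ and each $i\in[q]$, and zeros elsewhere.
- Restrict $\mathcal H$ to any $n_0$ vertices on each side.

**Theorem 4.1.** *Under (3), Algorithm 1 succeeds in time $n_0^{O(\ell)}$. Its output satisfies $\mathrm{nnz}(\mathcal H)\le C\sqrt q\,n_0^{3/2}$, $\rho\,n_0^{3/2}\asymp\sqrt q$, and*
$$\|\mathcal H-\rho\mathcal J\|\le C\ell\,q^{2000/\ell}.$$
*If $\ell\ge q^{2000}$, then $\|\mathcal H-\rho\mathcal J\|\le C$.*

**Remarks:**

**1.** Replacing $\rho$ by the exact density of $\mathcal H$ at most doubles the norm. With $K=\sqrt q$ this gives the statements about second eigenvalues in the introduction. A single edge forces a second eigenvalue of at least $1-o(1)$, so $O(1)$ is the best possible order.

**2.** The proof groups the coordinates of the test vectors by magnitude. Very small groups are controlled by the absence of knots and fans. Very large groups are controlled by averaging within blocks. In between we use the point–line incidence theorem, whose power saving pays for all factors of $q$. We have not optimized the exponent 2000.

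### 4.1 Discussion

We explain why the rate $n^{3/2}/\epsilon^2$ is a natural barrier for deterministic constructions. For a tensor $\mathcal E$ with slices $E_j=\mathcal E_{:,j,:}$, let $B(\mathcal E)=\sum_jE_j\otimes E_j^{\top}$. The identity
$$\sum_j(f^\top E_jh)^2=(f\otimes h)^\top B(\mathcal E)(h\otimes f)$$
gives $\|\mathcal E\|^2\le\|B(\mathcal E)\|$. This bound is computable, so one might search for a pattern that makes it small. No such search can improve the exponent of $\epsilon$.

**Claim 4.2.** *Let $\mathcal W$ have side $n$ and $m$ nonzero entries, and put $\mathcal E=(\mathcal W-\mathcal J)/n^{3/2}$. If $\|B(\mathcal E)\|\le\epsilon^2\le1/4$, then $m\ge\frac1{16}\min\{n^3,\,n^{3/2}/\epsilon^2\}$.*

*Proof.* Assume $m\le n^3/16$. Since $\|\mathcal E\|\le1/2$, the entries of $\mathcal W$ sum to at least $n^3/2$. Hence $\|\mathcal W\|_F\ge n^3/(2\sqrt m)$, and
$$\|\mathcal E\|_F\ge \frac{n^{3/2}}{2\sqrt m}-1\ge \frac{n^{3/2}}{4\sqrt m}.$$
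Let $\mathcal E^{(2)}$ be the Kronecker square of $\mathcal E$, a third-order tensor of side $n^2$. Up to the order of rows and columns, $B(\mathcal E^{(2)})=B(\mathcal E)\otimes B(\mathcal E)$. So $\|\mathcal E^{(2)}\|\le\epsilon^2$. Testing with $\mathrm{vec}(I)/\sqrt n$ in all three modes gives $\|\mathcal E^{(2)}\|\ge\|\mathcal E\|_F^2/n^{3/2}\ge n^{3/2}/(16m)$. ∎

## A Expansion and incidence results

We use two published theorems.

**Lemma A.1 ([LPS88]).** *Let $q-1$ and $r$ be primes congruent to $1$ modulo $4$, with $r>q^8$, and let $n=r(r^2-1)/2$. One can construct in polynomial time an $n\times n$ matrix $G$ of zeros and ones, with all row and column sums equal to $q$ and second singular value at most $2\sqrt q$.*

Here $G$ is the adjacency matrix of the LPS graph, or its biadjacency matrix when that graph is bipartite.

**Lemma A.2 ([SdZ16, Theorem 3]).** *If $p$ is prime and $w\le cp^{15/11}$, then $w$ points and $w$ lines in $\mathbb F_p^2$ have at most $Cw^{22/15}$ incidences.*

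For a prime $p$, let $\Pi_p$ be the bipartite graph on two copies of $\mathbb F_p^2$ in which $(\alpha,\beta)\sim(\alpha',\beta')$ when $\beta+\beta'=\alpha\alpha'$. It is the incidence graph of points and non-vertical lines. Let $A$ be its biadjacency matrix and $J$ the all-ones matrix.

**Lemma A.3.**

1. *$\Pi_p$ is $p$-regular, two distinct vertices have at most one common neighbour, and $\|A-J/p\|=\sqrt p$.*
2. *Let $1\le w\le w'$ be integers. Two sets of sizes at most $w$ and $w'$, on opposite sides, span at most $Cw'(w^{7/15}+w/p)$ edges.*
3. *Let $\Gamma$ be a simple bipartite graph with $e$ edges and at most one cycle in each component. Give its vertices independent uniform labels in $\mathbb F_p^2$. The probability that every edge of $\Gamma$ maps to an edge of $\Pi_p$ is at most $2^ep^{-e}$. It equals $p^{-e}$ if $\Gamma$ is a forest.*

*Proof.* (1) Two distinct vertices on the same side have one common neighbour if their first coordinates differ, and none otherwise. So $AA^\top=pI+J-I_p\otimes J_p$. Its eigenvalues are $p^2$ (once), $p$ (with multiplicity $p^2-p$) and $0$.

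(2) Split the second set into at most $2w'/w$ parts of size at most $w$. If $w\le cp^{15/11}$, apply Lemma A.2 to each part. Otherwise $\sqrt p\le Cw^{7/15}$, and part (1) bounds the contribution of each part by $w^2/p+w\sqrt p$.

(3) By regularity, deleting a leaf multiplies the probability by exactly $p$. A cycle of length $2k\ge4$ has probability
$$p^{-4k}\operatorname{tr}\big((AA^\top)^k\big)\le p^{-4k}(p^{2k}+p^{k+2})\le2p^{-2k}.$$
Different components are independent. ∎

## B Proofs of Section 3

We first show that, for given row norms, a single sample is the hardest input.

**Lemma B.1.** *If $\|X^i\|_3\le a_i$ for all $i$, then $\|\mathcal E\circ\mathcal T_X\|\le\|\mathcal E\circ a^{\otimes3}\|$ for every tensor $\mathcal E$.*

*Proof.* Write $X_{il}=a_iZ_{il}$ with $\sum_l|Z_{il}|^3\le1$. For unit vectors $f,g,h$,
$$(\mathcal E\circ\mathcal T_X)(f,g,h)=\sum_l(\mathcal E\circ a^{\otimes3})(f\circ Z_l,g\circ Z_l,h\circ Z_l)\le\|\mathcal E\circ a^{\otimes3}\|\sum_l\|f\circ Z_l\|\,\|g\circ Z_l\|\,\|h\circ Z_l\|.$$
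Jensen's inequality gives $\sum_l\|f\circ Z_l\|^3\le\sum_l\sum_if_i^2|Z_{il}|^3\le1$, and likewise for $g$ and $h$. By Hölder's inequality the last sum in the display is at most 1. ∎

*Proof of Theorem 3.1.* Apply Theorem 4.1 with $n_0=2n$. We first choose $q$ and $\ell$ so that
$$\|\mathcal H/\rho-\mathcal J\|\le\epsilon n^{3/2}. \tag{5}$$
Consecutive admissible values of $q$ have bounded ratio. Let $C_1$ be a large constant.

For (a), take $\ell=\lceil8000/\eta\rceil$ and the least admissible $q$ with $\sqrt q\ge(C_1\ell/\epsilon)^{1+\eta}$. The left side of (5) is at most $C\ell(\sqrt q)^{-(1-\eta/2)}n^{3/2}$. Since $(1+\eta)(1-\eta/2)\ge1$, this gives (5). Also $\sqrt q\le C/(\eta\epsilon^{1+\eta})$.

For (b), take the least admissible $q$ with $\sqrt q\ge C_1/\epsilon$, and take $\ell=q^{2000}$. Then (5) follows from the last assertion of Theorem 4.1.

In both cases the hypothesis on $n$ implies (3). The claimed sizes and running times follow, since $\mathrm{nnz}(\mathcal W)\le6\,\mathrm{nnz}(\mathcal H)$.

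For a unit vector $f\in\mathbb R^n$, let $\tilde f\in\mathbb R^{2n}$ equal $a_if_i/|I_i|$ on $I_i$ and zero elsewhere. Then $\|\tilde f\|^2=\sum_ia_i^2f_i^2/|I_i|\le\|a\|^2/n$. By (5), for unit vectors $f,g,h$,
$$\big((\mathcal W^0-\mathcal J)\circ a^{\otimes3}\big)(f,g,h)=(\mathcal H/\rho-\mathcal J)(\tilde f,\tilde g,\tilde h)\le\epsilon\|a\|^3.$$
Averaging over the orderings of the indices preserves this bound. Lemma B.1 now gives (2). ∎

*Proof of Theorem 3.2.* Testing with coordinate vectors gives $|\mathcal S_{ijk}|\le\epsilon+n^{-3/2}\le2\epsilon$. Testing with $(u,u,u)$ gives $\sum\mathcal S_{ijk}\ge(1-\epsilon)n^{3/2}\ge n^{3/2}/2$. So at least $n^{3/2}/(4\epsilon)$ entries are nonzero. ∎

## C Proofs of Section 4

By (3) and the choice of $C_0$, we may assume that $n$ exceeds each fixed power of $q$ that appears below. We begin with the properties of the blocks.

**Lemma C.1.** *Algorithm 1 finds a seed, and $|Y|\ge n/404$. The blocks satisfy:*

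- **(B1)** *Two distinct blocks meet on at most one side.*
- **(B2)** *No set of blocks is a knot.*
- **(B3)** *Each label map is injective on the nodes used by blocks.*
- **(B4)** *Let $u_1,u_2,u_3$ be distinct nodes of side $s$, and let $t\ne s$. There are at most $24q$ vertices $x\in V_t$ such that, for each $i$, some block $b$ has $b_s=u_i$ and $x\in S_t(b)$.*

*Proof.* Take a random seed.

*Conditions 1, 2 and 4.* Condition on a fixed triple $b$ being a triangle. Condition 1 fails with probability at most $6N/p^2$.

By the forest case of Lemma A.3(3), a triple sharing at most one node with $b$ is a triangle with conditional probability $1/(p^2p')$. At most $3N$ other triples share two nodes with $b$, and each is a triangle with conditional probability at most $p^{-2}$. At most $3q^{10}N$ triples meet $b$ on two sides. So condition 2 fails with probability at most
$$\frac{3N}{p^2}+\frac{3q^{10}N}{p^2p'}.$$

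The expected number of other triangles meeting $b$ on side 2 is at most $3N/p^2+\mu/n\le2\mu/n$. So condition 4 fails with probability at most $1/50$. Since $N/p^2\le10^{-4}$, the three failure probabilities sum to less than $1/10$.

*Condition 3.* Consider a knot, listed as $k\le4\ell$ triples. On side $t$, the relation of meeting defines a graph on $[k]$. Say it has $\kappa_t$ components. Each component has at least two elements. Choose a spanning forest of each of the three graphs. There are at most $(k+1)^{3k}$ possibilities for the forests. Given the forests, there are at most $N^{\kappa_1+\kappa_2+\kappa_3}q^{15k}$ knots, since each root has $N$ choices and every other node has at most $q^5$.

Fix one such knot and two sides $s,t$. Form a bipartite multigraph whose vertices are the $\kappa_s+\kappa_t$ components, with one edge for each triple. Its minimum degree is at least 2. In each connected part we can therefore select a spanning tree and one more edge. This selects $\kappa_s+\kappa_t$ edges, and any $e$ of them touch at least $e$ vertices.

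Replace each selected edge by the pair of nodes $(b_s,b_t)$ of its triple. These pairs are distinct, because no two members of a knot meet on two sides. Any $e$ of them still touch at least $e$ nodes. They thus form a simple graph with at most one cycle in each component. This graph involves at most $4\ell$ labels from each map. By Lemma A.3(3) and $p_{st}\ge\sqrt N$, all these pairs are adjacent with probability at most $2^kN^{-(\kappa_s+\kappa_t)/2}$.

The three pairs of sides use independent labels. So the knot consists of triangles with probability at most $8^kN^{-(\kappa_1+\kappa_2+\kappa_3)}$. The expected number of triangles that violate condition 3 is therefore at most
$$\sum_{k\le4\ell}k\big(8(k+1)^3q^{15}\big)^k\le(q\ell)^{100\ell}\le\mu/10.$$

*Choosing the seed.* The expected number of good triangles is at least $3\mu/4$. By condition 4, each $y\in V_2$ lies in at most $101\mu/n$ good triangles, so their number never exceeds $101\mu$. It is therefore at least $\mu/2$ with probability at least $1/404$.

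The adjacencies in a fan form a forest with 24 edges, and $4\ell\ge24$. The expected number of fans is thus at most
$$6N^3(nq^{12})^8p^{-24}\le6q^{105}/n<1/404.$$
So a suitable seed exists. For any such seed, the vertices outside $Y$ lie in at most $nL\le\mu/4$ good triangles. The remaining $\mu/4$ or more good triangles require $|Y|\ge n/404$.

*The four properties.* Conditions 1–3 give (B1)–(B3). For (B4), assign to each such vertex $x$ three nodes $v_1(x),v_2(x),v_3(x)$ that are used by blocks and whose supports contain $x$, with $v_i(x)$ adjacent to $u_i$.

By (B3) and Lemma A.3(1), at most three used nodes are adjacent to two of the $u_i$. So at most $3q$ vertices $x$ have two equal nodes. Suppose more than $21q$ other vertices remain. We can then choose eight of them in turn, each outside the supports of the at most 21 nodes assigned to the earlier ones. Their 24 nodes are distinct and give a fan, a contradiction. ∎

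From now on $\mathcal H$ denotes the tensor on $V_1\times Y\times V_3$, before the final restriction. Two edges in one block share only their vertex in $Y$. With (B1), this shows that **any two edges share at most one vertex**, and that
$$\mathcal H(f_1,f_2,f_3)=\sum_bf_2(y_b)\sum_{i=1}^qf_1(b_1(i))\,f_3(b_3(i)). \tag{6}$$

*Proof of Theorem 4.1.* Each seed can be tested in time $n^{O(\ell)}$ by listing all candidate knots and fans. The bounds on $\rho$ and on $\mathrm{nnz}(\mathcal H)=qL|Y|$ follow from (4). Restriction does not increase the spectral norm. It remains to bound $(\mathcal H-\rho\mathcal J)(f_1,f_2,f_3)$ for unit vectors. We use Lemmas C.4 and C.6 below.

Rank the coordinates of $f_t$ by decreasing magnitude. Let $f_t^{(j)}$ keep those of ranks $2^j,\dots,2^{j+1}-1$, and put $\alpha_{t,j}=2^{j/2}\|f_t^{(j)}\|_\infty$. Then $\alpha_{t,j}\le1$ and $\sum_j\alpha_{t,j}^2\le2$. Choose integers $j_-<j_+$ with
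$$q^{270}\le2^{j_-}<2q^{270},\qquad \tfrac12nq^{-18}<2^{j_+}\le nq^{-18}.$$
Expand $\mathcal H(f_1,f_2,f_3)$ into terms $\mathcal H(f_1^{(j_1)},f_2^{(j_2)},f_3^{(j_3)})$. We divide the terms according to $j=\min(j_1,j_2,j_3)$.

**Case $j<j_-$.** Let $h_t=\sum_{j<j_-}f_t^{(j)}$. These terms add up to
$$\mathcal H(h_1,f_2,f_3)+\mathcal H(f_1-h_1,h_2,f_3)+\mathcal H(f_1-h_1,f_2-h_2,h_3).$$
Each summand has an argument with at most $w=2q^{270}$ nonzero coordinates, and $24q^{13}w^3\le q^{1000}$. By Lemma C.4 the total is at most $C\ell q^{2000/\ell}$ in absolute value, and at most $C$ if $\ell\ge q^{2000}$.

**Case $j_-\le j<j_+$.** Let $j\le j'\le j''$ be the three indices in increasing order. The pieces with indices $j$ and $j'$ intersect the supports of at most $q^42^j$ and $q^42^{j'}$ nodes. By (B1), a block is determined by its nodes on these two sides, and these nodes are adjacent. Each block has $q$ edges. By (B3), Lemma A.3(2) and $p_{st}\ge\sqrt n$, the number of edges contributing to the term is at most
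$$Cq^9\,2^{j'}\big(2^{7j/15}+2^j/\sqrt n\big).$$
The absolute value of the term is therefore at most
$$Cq^9\,\alpha_{1,j_1}\alpha_{2,j_2}\alpha_{3,j_3}\,2^{-(j''-j')/2}\Big(2^{-j/30}+\sqrt{2^j/n}\Big).$$
For any sides $s,t$, Cauchy–Schwarz gives $\sum_{j',j''}\alpha_{s,j'}\alpha_{t,j''}2^{-|j''-j'|/2}\le C$. Summing first over the two larger indices and then over $j$, we get a total of at most
$$Cq^9\Big(2^{-j_-/30}+\sqrt{2^{j_+}/n}\Big)\le C.$$

**Case $j\ge j_+$.** Let $g_t=\sum_{j\ge j_+}f_t^{(j)}$. These terms add up to $\mathcal H(g_1,g_2,g_3)$. Since $\|g_t\|_\infty^2\le2^{-j_+}\le2q^{18}/n$, Lemma C.6 shows that this is within $C$ of $\rho\mathcal J(g_1,g_2,g_3)$. Finally, $\|f_t-g_t\|_1\le2^{j_+/2}$, so
$$\rho\,|\mathcal J(f_1,f_2,f_3)-\mathcal J(g_1,g_2,g_3)|\le3\rho n\,2^{j_+/2}\le3\rho n^{3/2}q^{-9}\le C.$$

Adding the three cases proves the theorem. ∎

### C.1 Supporting lemmas

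Throughout, $f_1,f_2,f_3$ have norm at most 1. Let $\|f_t\|_b$ denote the norm of $f_t$ restricted to $S_t(b)$.

**Lemma C.2.** *Let $\mathcal C$ be a set of blocks. Suppose that, for some side $t$, each vertex in the support of $f_t$ lies in $S_t(b)$ for at most $k$ blocks $b\in\mathcal C$. Then $\mathcal C$ contributes at most $\sqrt k$ to (6) in absolute value.*

*Proof.* Block $b$ contributes at most $\|f_1\|_b\|f_2\|_b\|f_3\|_b$. By hypothesis, $\sum_{b\in\mathcal C}\|f_t\|_b^2\le k$. For the other two sides $s,s'$, the sets $S_s(b)\times S_{s'}(b)$ are disjoint by (B1). Hence $\sum_b\|f_s\|_b^2\|f_{s'}\|_b^2\le1$. Apply Cauchy–Schwarz. ∎

Define $\Lambda(w)=3$ if $w^2\le4\ell$, and $\Lambda(w)=3\ell w^{2/\ell}$ otherwise.

**Lemma C.3.** *If two of the vectors have at most $w$ nonzero coordinates each, then $|\mathcal H(f_1,f_2,f_3)|\le\Lambda(w)$.*

*Proof.* A pair of vertices on different sides lies in at most one block and at most one edge. So at most $w^2$ blocks and $w^2$ edges contribute.

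Suppose first that $w^2\le4\ell$. By (B1) and (B2), every nonempty set of contributing blocks has a member that meets no other member on some side $t$. Remove that member, put it in class $t$, and repeat. The blocks in class $t$ have disjoint supports on side $t$. By Lemma C.2, each of the three classes contributes at most 1.

For general $w$, we may assume that each vector has at most $w^2$ nonzero coordinates. Fix sets $A_1\subseteq V_1$ and $A_3\subseteq V_3$, and put $v=|A_1||A_3|$. Let $d_y$ be the number of edges in $A_1\times\{y\}\times A_3$. We claim that
$$\sum_yd_y^2\le5v^{1+1/\ell}. \tag{7}$$

The sum counts ordered pairs of such edges with the same $y$. Pairs within one block number at most $\sum_b|A_1\cap S_1(b)|\,|A_3\cap S_3(b)|\le v$.

For each pair $(x,y,z),(x',y,z')$ from different blocks, join $(x,z')$ to $(x',z)$. Here $x\ne x'$ and $z\ne z'$ by (B1). The joined points determine the two edges, since $(x,z)$ and $(x',z')$ each lie in only one edge. We obtain a simple graph $\Gamma$ on $A_1\times A_3$ with $\sum_yd_y^2\le v+2|E(\Gamma)|$.

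Suppose $\Gamma$ has a cycle $(x_1,z_1),\dots,(x_k,z_k)$ with $3\le k\le2\ell$. With indices modulo $k$, its $j$th step comes from two edges
$$e_j=(x_j,y_j,z_{j+1}),\qquad e_j'=(x_{j+1},y_j,z_j).$$
These lie in different blocks, which meet on side 2.

The edges $e_j$ and $e'_{j-1}$ share $x_j$. If they were in the same block they would be equal, so $y_j=y_{j-1}$ and $z_{j+1}=z_{j-1}$. Then $e'_j$ and $e_{j-1}$ would share two vertices, forcing $x_{j+1}=x_{j-1}$. This is impossible, because the vertices of a cycle are distinct. So $e_j$ and $e'_{j-1}$ lie in different blocks, which meet on side 1. By symmetry, $e'_j$ and $e_{j-1}$ lie in different blocks, which meet on side 3.

The blocks of these at most $4\ell$ edges thus form a knot, contrary to (B2). So $\Gamma$ has no cycle of length at most $2\ell$. It follows that $|E(\Gamma)|\le v^{1+1/\ell}+v$. Otherwise some subgraph would have minimum degree above $v^{1/\ell}+1$, and a breadth-first search to depth $\ell$ would find more than $v$ vertices. This proves (7).

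Put $\theta=\frac12+\frac1{2\ell}$. By (7) and Cauchy–Schwarz,
$$\mathcal H(\mathbf 1_{A_1},|f_2|,\mathbf 1_{A_3})\le\sqrt5\,|A_1|^\theta|A_3|^\theta.$$
For $f\in\{f_1,f_3\}$, write $|f|=\int_0^\infty\mathbf 1_{\{|f|>\tau\}}\,d\tau$. If $f^*_k$ is the $k$th largest magnitude of $f$, then
$$\int_0^\infty|\{|f|>\tau\}|^\theta d\tau=\sum_{k\le w^2}f_k^*\big(k^\theta-(k-1)^\theta\big)\le\sum_{k\le w^2}f^*_kk^{\theta-1}\le\Big(\sum_{k\le w^2}k^{1/\ell-1}\Big)^{1/2}\le\sqrt\ell\,w^{1/\ell}.$$
Integrating over the level sets of $f_1$ and $f_3$ gives $|\mathcal H(f_1,f_2,f_3)|\le\sqrt5\,\ell w^{2/\ell}$. ∎

**Lemma C.4.** *If one of the vectors has at most $w$ nonzero coordinates, then*
$$|\mathcal H(f_1,f_2,f_3)|\le\sqrt2+\Lambda(24q^{13}w^3).$$

*Proof.* Let $f_s$ be that vector, and fix a side $t\ne s$. Let $U$ be the set of nodes of side $s$ whose supports intersect the support of $f_s$. Then $|U|\le q^4w$. Only the blocks in $\mathcal C=\{b:b_s\in U\}$ contribute.

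Call a vertex of side $t$ *crowded* if it lies in three or more blocks of $\mathcal C$. By (B1), those blocks have distinct nodes on side $s$. By (B4), at most $24q|U|^3\le24q^{13}w^3$ vertices are crowded. Apply Lemma C.3 to the part of $f_t$ on the crowded vertices, and Lemma C.2 with $k=2$ to the rest. ∎

The last two lemmas treat vectors that are spread out. Write $\bar f=n^{-1/2}\sum_xf(x)$. For nodes $\phi$ of side 1 and $\chi$ of side 3, define
$$F(\phi,\chi)=\frac nq\sum_{i=1}^qf_1(\phi(i))f_3(\chi(i))-\bar f_1\bar f_3.$$

**Lemma C.5.** $\sum_{\phi,\chi}F(\phi,\chi)^2\le CN^2/q$.

*Proof.* Let $\phi$ be a uniformly random node and let $\|f\|\le1$. Each $\phi(i)$ is a uniform vertex. So $\sqrt n\,\mathbb Ef(\phi(i))=\bar f$ and $n\,\mathbb Ef(\phi(i))^2\le1$.

The group $PGL_2(\mathbb F_{q-1})$ acts 2-transitively on the projective line. For $i\ne j$, the pair $(\phi(i),\phi(j))$ is therefore a uniform pair of distinct neighbours of a uniform left vertex. Lemma A.1 gives $0\le\|Gf\|^2-q^2\bar f^2\le4q$, so
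$$n\,\mathbb Ef(\phi(i))f(\phi(j))=\frac{\|Gf\|^2-q\|f\|^2}{q(q-1)}=\bar f^2+O(1/q).$$
For independent $\phi$ and $\chi$, the variable $F+\bar f_1\bar f_3$ thus has mean $\bar f_1\bar f_3$ and second moment $\bar f_1^2\bar f_3^2+O(1/q)$. Hence $\mathbb EF^2\le C/q$. ∎

**Lemma C.6.** *If $\|f_1\|_\infty^2,\|f_3\|_\infty^2\le2q^{18}/n$, then $|(\mathcal H-\rho\mathcal J)(f_1,f_2,f_3)|\le C$.*

*Proof.* Each $y\in Y$ lies in exactly $L$ blocks, and $\rho=qL/n^2$. By (6) and Cauchy–Schwarz,
$$|(\mathcal H-\rho\mathcal J)(f_1,f_2,f_3)|=\frac qn\Big|\sum_bf_2(y_b)F(b_1,b_3)\Big|\le\frac qn\sqrt L\,\Big(\sum_bF(b_1,b_3)^2\Big)^{1/2}. \tag{8}$$

Let $U_1,U_3$ be the sets of nodes used by blocks on sides 1 and 3. By (B1) the pairs $(b_1,b_3)$ are distinct. So the last sum is at most the sum of $F^2$ over all adjacent pairs in $U_1\times U_3$. By (B3) and Lemma A.3(1), any functions $\xi$ on $U_1$ and $\zeta$ on $U_3$ satisfy
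$$\Big|\sum_{\phi\sim\chi}\xi(\phi)\zeta(\chi)-\frac1{p'}\sum_{\phi,\chi}\xi(\phi)\zeta(\chi)\Big|\le N\sqrt{p'}\,\|\xi\|_\infty\|\zeta\|_\infty.$$

The function $F$ is a sum of products $\xi(\phi)\zeta(\chi)$ whose supremum norms total at most $2q^{18}+1$. Hence $F^2$ is a sum of such products with total at most $9q^{36}$. Using Lemma C.5 and the choice of $p'$,
$$\sum_bF(b_1,b_3)^2\le\frac{CN^2}{qp'}+9q^{36}N\sqrt{p'}\le C\Big(\frac nq\Big)^{3/2}+Cq^{43}n^{5/4}\le C\Big(\frac nq\Big)^{3/2}.$$
Since $L\le C\sqrt{n/q}$, the right side of (8) is at most $C\,\frac qn\,(n/q)^{1/4}(n/q)^{3/4}=C$. ∎
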